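# A Logarithmic Sampling Law for RF Inhomogeneity in Bloch Ensembles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust pulses are computed on finitely many members of a continuous ensemble. We determine how many rf amplitudes must be sampled for the Bloch equations with frequency band $[-B,B]$, pulse energy at most $E$, duration $T$, and exact time evolution. Analyticity gives the estimate $\sqrt{ET}$. We show that, for errors averaged over the band, the governing quantity is $\Lambda=(E/B)\log(BT)$. For $E\ge B$ and $BT\ge2$, the mean sensitivity of every pulse to its amplitude is $O(\Lambda)$. We construct pulses that attain this order under any fixed amplitude bound, when $E/B$ lies between a large constant and $(BT)^{1/4}$. In this range, pseudospectral interpolation of degree $n\le(BT)^{1/5}$ has worst-case mean-square error of exact order $\min\{1,\Lambda/n\}$, and no other basis does better. Order $\Lambda$ samples are necessary and sufficient to certify robustness at every amplitude. For the sampled cost the threshold is the same up to a power of $\log n$, provided that $E/B$ exceeds such a power. Below it, a pulse can invert nearly all of the sampled spins and nearly none of the ensemble.

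## I. Introduction

A magnetic resonance experiment drives a great many spins with one radio-frequency (rf) pulse. The spins differ in natural frequency, and the coil delivers a different fraction of the nominal amplitude to each of them. A numerical design can simulate only finitely many spins, so it is useful only if a pulse that serves the sample also serves the rest. Since heating limits the energy of a pulse, it is natural to ask how the sample must grow when a given energy is spread over a longer time.

Ruths and Li [1] design such pulses by sampling each parameter at the Legendre-Gauss-Lobatto (LGL) nodes. They observe rapid convergence and remark that their convergence argument extends to the parameter quadrature, but do not estimate the number of nodes. Consistency of sampled problems on a fixed horizon has since been established in general settings [2], [3]. Melnikov and Milz [4] obtain Monte Carlo rates, with Gronwall constants that grow exponentially with the horizon. For the amplitude parameter of the Bloch equations, the best estimate known to us comes from analyticity and asks for order $\sqrt{ET}$ nodes.

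In this article we show that averaging over the frequency band replaces $\sqrt{ET}$ by
$$\Lambda=\frac EB\log(BT),$$
and that this order cannot be lowered when $E/B$ is between a large constant and $(BT)^{1/4}$. At a fixed, sufficiently large energy, the number of amplitudes needed to reconstruct or certify the terminal state is therefore unbounded, but only logarithmic in the duration. For the sampled cost, our lower bound loses a power of $\log n$ and needs $E/B$ to exceed such a power.

The next section formulates the problem. Section III constructs the pulses behind the lower bounds, Section IV proves the upper bounds, and Section V combines them.

## II. Motivation & Theory

### A. Bloch Ensembles & Pulse Energy

Let $\Omega_x,\Omega_y,\Omega_z$ be the matrices of the cross products with $e_1,e_2,e_3$. Write $X(\phi),Y(\phi),Z(\phi)$ for the rotations $e^{\phi\Omega_x},e^{\phi\Omega_y},e^{\phi\Omega_z}$. We consider
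$$\dot M=\big[\omega\Omega_z+\epsilon u(t)\Omega_y+\epsilon v(t)\Omega_x\big]M,\qquad M(0)=e_3,\tag{1}$$
for $(\omega,\epsilon)\in D=[-B,B]\times[1-\delta,1+\delta]$, where $0<\delta<1$. The pulse is $q=v+iu$, and $M^q(\omega,\epsilon)$ is the state at time $T$. Given an amplitude bound $A>0$, let
$$\mathcal U(E,T)=\Big\{q:[0,T]\to\mathbb C\ \text{measurable}:\ |q|\le A,\ \int_0^T|q|^2dt\le E\Big\}.$$

We write $\langle\cdot\rangle$ for the mean over $\omega\in[-B,B]$ and $\mu$ for the uniform probability measure in $\epsilon$. We put $\|F\|_D^2=\int\langle|F|^2\rangle\,d\mu$. Matrix norms are operator norms.

Positive constants $c,C$ depend only on $\delta$ and $A/B$, while $K$ may also depend on a tolerance $\eta\in(0,1)$. Rescaling time replaces $(B,A,E,T)$ by $(1,A/B,E/B,BT)$, so **we take $B=1$ in all proofs and in Lemmas 1, 2 and 5**.

**Problem 1 (Robust Inversion).** Given $\lambda>0$, minimize $J(q)+\lambda\|q\|_2^2/B$ subject to $|q|\le A$, where $J(q)=\int\langle M_z^q\rangle\,d\mu$.

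The robust $\pi$ pulse problem of [1] is the case $\lambda=1/(4\delta)$.

### B. Sampling the Amplitude

Let $\epsilon_0,\dots,\epsilon_n$ be the LGL nodes of $[1-\delta,1+\delta]$, and let $\mathcal I_n$ denote interpolation at these nodes. The normalized LGL weights define a probability measure $\mu_n$ that agrees with $\mu$ on polynomials of degree at most $2n-1$. Consequently,
$$|\mu_n(S)-\mu(S)|\le C/n\qquad\text{for every interval }S.\tag{2}$$
Indeed, the substitution $\epsilon=1+\delta\cos\vartheta$ turns a half-line into a symmetric arc. Selberg's majorant and minorant of that arc (Appendix B) are polynomials in $\epsilon$ of degree at most $n$, and their integrals differ by $O(1/n)$.

**Problem 2 (Sampled Inversion).** Solve Problem 1 with $J$ replaced by $J_n(q)=\int\langle M_z^q\rangle\,d\mu_n$.

**Remark 1.** The state is entire in both parameters, with
$$|M^q|\le\exp\big(T|\mathrm{Im}\,\omega|+\sqrt{ET}\,|\mathrm{Im}\,\epsilon|\big).$$
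Bernstein's theorem then gives spectral convergence once $n$ exceeds a multiple of $\sqrt{ET}$. At a single frequency this order is correct, since a constant resonant pulse has flip angle $\epsilon\sqrt{ET}$. The same bound shows that an LGL rule of order $N_\omega$ in the frequency changes $J_n$ by at most $Ce^{3BT/4}4^{-N_\omega}$. We therefore keep frequency and time continuous.

We ask how large $n$ must be for each of three purposes.

1. ***Reconstruction:*** Does $\mathcal I_nM^q$ approximate $M^q$, and could another basis do better?
2. ***Certification:*** Does good performance at the sampled amplitudes imply good performance at every amplitude?
3. ***Consistency:*** Is $J_n$ close to $J$ on all of $\mathcal U(E,T)$?

The closest earlier work is in scattering theory. Muscalu, Tao and Thiele [5] used a chirp to show that the cubic term of a Dirac scattering map can grow logarithmically on bounded sets of $L^2$. Bessonov and Gubkin [6] proved that a related map fails to be uniformly continuous. Our logarithm has the same origin as the one in [5], but we need two-sided bounds on the full propagator. Frequency-integrated sensitivity bounds also occur in quantum sensing [7], where the signal is monochromatic and the controls do not scale with it.

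Our constructions use several established devices. Pairs of adiabatic sweeps refocus the frequency [8], and sweeps leave an amplitude-dependent phase [9]. Such phases have been used for amplitude-selective excitation [10]. We also use the reversal of precession by inversions [11], trains of small rotations [12], and Fourier synthesis [13].

## III. Examples

### A. A Precession That Depends on the Amplitude

A *gate of size $L$* is a rotation of the form
$$Z\big((a_0+a_1\omega)\epsilon^2+b_0+b_1\omega\big),\qquad |a_0|,|a_1|,|b_1|\le L,\quad b_0\in\mathbb R.$$
A *kick* is a rotation $Y(\epsilon\alpha)$ with constant $|\alpha|\le\pi$. A *word of length $m$ and size $L$* is a product of $m$ factors, each a kick or a gate of size $L$. We first show that arbitrarily large gates can be produced with fixed energy.

**Lemma 1.** Let $\kappa\ge C$ and $\rho>1$. Every gate of size $\frac16\kappa\log\rho$ is within $C\kappa^{-1}\log\kappa$, uniformly on $D$, of the propagator of a pulse with amplitude at most $2/\kappa$, energy $16\kappa$, and duration at most $17\kappa^3\rho$.

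*Proof.* Let $0<r\le\kappa^{-3}$, and let $p$ be affine with $|p|\le1/2$ on $[-2,2]$. The *sweep* $(p,r)$ is the pulse
$$q(t)=\sqrt{\kappa r\,(1+p(rt))}\;e^{i(rt^2/2-2/r)},\qquad |t|\le2/r.\tag{3}$$
It has energy $4\kappa(1+p(0))$. By Lemma 5 in Appendix A, its propagator is $Y(\pi)Z(\Phi_{p,r})+O(\kappa^{-1}\log\kappa)$, where
$$\Phi_{p,r}=\frac{4+\omega^2}{r}+\frac{\kappa\epsilon^2(1+p(\omega))}{2}\log\frac1r+G_p(\kappa,\omega,\epsilon)\tag{4}$$
and $G_p$ does not depend on $r$.

Take $p(s)=(a_0+a_1s)/(\kappa\log\rho)$, $r_2=\kappa^{-3}$ and $r_1=r_2/\rho$. Apply the sweeps $(p,r_1)$, $(-p,r_1)$, $(-p,r_2)$, $(p,r_2)$ in this order. Since $Y(\pi)Z(\phi)Y(\pi)=Z(-\phi)$, the result is, up to the stated error, a rotation about $e_3$ through
$$\Phi_{p,r_1}-\Phi_{-p,r_1}+\Phi_{-p,r_2}-\Phi_{p,r_2}=\kappa\epsilon^2p(\omega)\log\rho=(a_0+a_1\omega)\epsilon^2 .$$

A pause of length $|b_1|$ adds $|b_1|\omega$ to this angle if placed before the first sweep, and subtracts it if placed just after that sweep. Multiplying the first sweep by $e^{-ib_0/2}$ adds $b_0$. The bounds on amplitude, energy and duration follow from (3). ∎

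**Lemma 2 (Realization).** There is a constant $C_0$ with the following property. Let $W$ be a word of length $m\geq1$ and size $L$, and put $P=C_0(m/\eta)^9$. Suppose that
$$P\le E\le T^{1/4},\qquad PL\le\Lambda.$$
Then, for either choice of sign, some $q\in\mathcal U(E,T)$ satisfies $|M^q\mp We_3|\le\eta$ on $D$.

*Proof.* Let $k=\lceil C(m/\eta)^2\rceil$ with $C$ large. To produce a kick, apply $u=\alpha k^{-1/2}$, $v=0$ for the time $\tau=k^{-1/2}$, and then the gate $Z(-\omega\tau)$. The result is the propagator over $[0,\tau]$ generated by $\epsilon uZ(-\omega t)\Omega_yZ(\omega t)$, which is within $2\pi k^{-3/2}$ of $Y(\epsilon\alpha/k)$. Repeat this $k$ times.

Over the whole word, the error so incurred is at most $2\pi mk^{-1/2}\le\eta/2$. The constant pulses have amplitude at most $A$, total energy at most $\pi^2$, and total duration at most $m\sqrt k$.

At most $N_g=mk$ gates remain. Produce them by Lemma 1 with $\kappa=E/(40N_g)$ and $\rho=T^{1/4}$. To obtain $-We_3$, first apply the sweep $(0,\kappa^{-3})$. For large $C_0$ we have the following.

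- The available gate size is $\Lambda/(960N_g)\ge\max\{L,1\}$, and $2/\kappa\le A$.
- The sweeps contribute an error of at most $CN_g\kappa^{-1/2}\le\eta/2$.
- The energy is at most $20\kappa N_g+\pi^2\le E$.
- The duration is at most $17(N_g+1)\kappa^3T^{1/4}+m\sqrt k\le T$.

An initial pause, which fixes $e_3$, brings the duration to $T$. ∎

### B. A Profile of High Rank

Let $\mathcal S_n$ be the set of sums $\sum_{j=0}^nc_j(\omega)\phi_j(\epsilon)$ with square-integrable vector functions $c_j$ and scalar functions $\phi_j$. It contains $\mathcal I_nM^q$. It also contains every expansion with $n+1$ terms in any other basis, even one adapted to the pulse.

**Proposition 1 (Rank).** There are constants $c_1,C_1$ with the following property. If $C_1\le E/B\le(BT)^{1/4}$ and $1\le n\le c_1\Lambda$, then some $q\in\mathcal U(E,T)$ satisfies $\|M^q-\Psi\|_D\ge c_1$ for all $\Psi\in\mathcal S_n$.

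*Proof.* Put $c_0=\cos(\pi\delta/2)$. Use Lemma 2 to realize $W=Z(L\omega\epsilon^2)Y(\epsilon\pi/2)$ with tolerance $c_0/4$ and $L=\Lambda/P$. In complex notation, the transverse part of $We_3$ is
$$\sin(\pi\epsilon/2)\,e^{iL\omega\epsilon^2}.$$

Regard this function as the kernel of an operator from $L^2(\mu)$ to $L^2([-1,1],d\omega/2)$. Its squared singular values sum to at least $c_0^2$. By Plancherel's theorem in the variable $\epsilon^2$, each is at most $C/L$. Its squared Hilbert-Schmidt distance from the operators of rank at most $n+1$ is therefore at least $c_0^2-C(n+1)/L$. This exceeds $c_0^2/4$ when $c_1$ is small. Hence $\|M^q-\Psi\|_D\ge c_0/2-c_0/4$. ∎

### C. A $\pi$ Pulse with a Hidden Defect

We measure the inversion error at one amplitude by $\mathrm{err}_q(\epsilon)=\langle|M^q(\cdot,\epsilon)+e_3|\rangle\in[0,2]$.

**Proposition 2 (Defect).** For every $\eta$ there is $K$ with the following property. If $K\le E/B\le(BT)^{1/4}$ and $\epsilon_*\in[1-\delta,1+\delta]$, then some $q\in\mathcal U(E,T)$ satisfies
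$$\mathrm{err}_q(\epsilon_*)\ge2-\eta,\qquad \mathrm{err}_q(\epsilon)\le\eta\quad\text{whenever }|\epsilon-\epsilon_*|\ge K/\Lambda .$$

*Proof.* Let $W=R^m$, where
$$R=Z(\psi)Y(\beta),\qquad\psi=L\omega(\epsilon^2-\epsilon_*^2),\qquad\beta=\frac{\pi\epsilon}{m\epsilon_*}.$$
For large $m$ this is a word of length $2m$ and size $4L$. At $\epsilon=\epsilon_*$ it equals $Y(\pi)$.

Let $\nu$ be a unit vector fixed by $R$, with transverse part $\nu_\perp$. Then
$$2|\sin(\psi/2)|\,|\nu_\perp|=|Z(\psi)\nu-R\nu|\le\beta .$$
The distance from $e_3$ to the line $\mathbb R\nu$ is $|\nu_\perp|$, so
$$|We_3-e_3|\le\min\{2,\ \beta/|\sin(\psi/2)|\}.$$
If $L|\epsilon^2-\epsilon_*^2|\ge\pi$, then $\psi$ runs through at least a full period as $\omega$ crosses the band. The mean of the right side is then at most $Cm^{-1}\log m$.

Fix $m$ so that this is at most $\eta/2$. Realize $-We_3$ by Lemma 2 with tolerance $\eta/2$ and $L=\Lambda/(4P)$. Since $|\epsilon^2-\epsilon_*^2|\ge2(1-\delta)|\epsilon-\epsilon_*|$, the result follows. ∎

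### D. A Pulse That Recognizes the Nodes

One narrow defect hardly changes the cost. To mislead the quadrature, a pulse must single out almost all of the nodes at once. We arrange this by having the spin compute, from the binary digits of its own rf power, whether it lies near a node. The computation uses Barrington's theorem [14] in the icosahedral group, as was done for quantum branching programs in [15].

**Proposition 3 (Overfitting).** For every $\eta$ there is $K$ with the following property. Suppose that
$$n\ge K,\qquad(\log n)^K\le E/B\le(BT)^{1/4},\qquad n(\log n)^K\le\Lambda .\tag{5}$$
Then some $q\in\mathcal U(E,T)$ satisfies, for every $\omega\in[-B,B]$,
$$\int M^q_z\,d\mu_n\le-1+\eta,\qquad\int M^q_z\,d\mu\ge1-\eta .$$

*Proof.* It suffices to prove this with $20\eta$ in place of $\eta$, for $\eta<1/20$. Implied constants in this proof may depend on $\eta$. We proceed in five steps.

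*(i) Location of the nodes.* We use the coordinate $x=\epsilon^2/4\in(0,1)$. Let $S$ be the interval on which $|\epsilon-1|\le(1-\eta)\delta$. Then $\mu(S^c)=\eta$, and (2) gives $\mu_n(S^c)\le2\eta$ for large $n$. Write $\epsilon=1+\delta\cos\vartheta$ with $\vartheta\in[0,\pi]$, and set
$$f(x)=\big(n+\tfrac12\big)\vartheta/\pi-\tfrac14 .$$
By Darboux's formula (Appendix B), $\mathrm{dist}(f,\mathbb Z)=O(1/n)$ at every node in $S$. On the other hand, $\mu$ has density $\frac12\sin\vartheta$, so for large $n$
$$\mu\{\mathrm{dist}(f,\mathbb Z)\le2\eta\}\le7\eta .\tag{6}$$

*(ii) Digits.* Let $k=\lceil\log_2(n\log n)\rceil$ and $\gamma=\eta/(4k+4)$. For a shift $\xi\in[0,1)$, put
$$y=x+\xi,\qquad y_j=\lfloor2^jy\rfloor\bmod2,\qquad\tilde y=\sum_{j=0}^ky_j2^{-j}.$$
Then $|y-\tilde y|\le1/(n\log n)$.

Call $x$ *good* if $x\in S$ and $\mathrm{dist}(2^jy,\mathbb Z)\ge\gamma$ for $0\le j\le k$. For each $x$, the second condition fails on a set of shifts of measure at most $\eta/2$. By Fubini's theorem we can fix $\xi$ so that it fails on a set of $(\mu+\mu_n)$-measure at most $\eta$. The points that are not good then have $\mu$-measure at most $2\eta$ and $\mu_n$-measure at most $3\eta$.

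*(iii) A shallow circuit.* The function $\vartheta(x)$ is analytic near a closed interval $S'\subset(0,1)$ that contains $S$ in its interior. Neither $\vartheta$ nor $S'$ depends on $n$. Bernstein's theorem gives a polynomial $Q$ of degree $O(k)$ with $|Q(y)-f(y-\xi)|=O(1/n)$ on $S'+\xi$.

Since $Q=O(n)$ on a subinterval of $[0,2]$ of fixed length, its coefficients are at most $2^{O(k)}$ in size. We may therefore round them to dyadic rationals with $O(k)$ bits and keep the same estimate. Since $f'=O(n)$ on $S'$,
$$|Q(\tilde y)-f(x)|=O(1/\log n)\qquad(x\in S).$$

Define $b(y_0,\dots,y_k)=1$ if $\mathrm{dist}(Q(\tilde y),\mathbb Z)\le\eta$, and $b=0$ otherwise. For large $n$, we have $b=1$ at every node in $S$, and $b=0$ at every point of $S$ outside the set in (6).

Computing $b$ requires products of $O(k)$ numbers with $O(k)$ bits, a sum of $O(k)$ such products, and comparisons. By [16], it has a Boolean circuit of fan-in two and depth $O(\log k)$.

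*(iv) From the circuit to rotations.* The rotation group of the icosahedron is $A_5$, and we orient it to contain $Y(\pi)$. Barrington's theorem gives $\ell=k^{O(1)}$, indices $j_i$, and rotations $g_i(0),g_i(1)$ such that
$$\prod_{i=1}^{\ell}g_i(y_{j_i})=Y(\pi)^{b}.$$
Expand $g_i(0)$ and $g_i(0)^{-1}g_i(1)$ in Euler angles about $e_2,e_1,e_2$, and use $X(\phi)=Z(-\pi/2)Y(\phi)Z(\pi/2)$. The product then consists of constant gates and at most $6\ell$ factors $Y(\alpha)$ or $Y(\alpha y_j)$, with $|\alpha|\le\pi$.

*(v) Reading a digit.* We approximate each such factor by a word, with error at most $\zeta=\eta/(6\ell)$ at good points. Let $F$ be a Lipschitz $2\pi$-periodic function with $F(\epsilon^2)=1/\epsilon$ on the amplitude interval, and let $H(z)=\lfloor z\rfloor\bmod2$. Denote their Fejér means of order $d$ by $F_d$ and $H_d$, and put
$$h=\alpha F_d(\epsilon^2)H_d(2^jy).$$
For a factor $Y(\alpha)$ we omit $H_d$ and read $y_j$ as $1$. At good points,
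$$|\epsilon h-\alpha y_j|=O\big(d^{-1}\log d+(d\gamma)^{-1}\big),$$
which is at most $\zeta/2$ for some $d=k^{O(1)}$.

We can write $h=\sum_{l=1}^sc_l\cos\psi_l$, with $s=O(d^2)$, $c_l=O(1)$, and $\psi_l=L_l\epsilon^2+\phi_l$, where $L_l=O(d2^k)$. Now
$$Z(\pm\psi_l)\,Y\Big(\frac{\epsilon c_l}{2N}\Big)Z(\mp\psi_l)=\exp\Big[\frac{\epsilon c_l}{2N}\big(\cos\psi_l\,\Omega_y\mp\sin\psi_l\,\Omega_x\big)\Big].$$
The product over all $l$ and both signs is $Y(\epsilon h/N)+O(s^2/N^2)$. Its $N$th power is $Y(\epsilon h)+O(s^2/N)$, and this error is at most $\zeta/2$ for some $N=k^{O(1)}$.

We have obtained a word of length $k^{O(1)}$ and size $nk^{O(1)}$ that is within $\eta$ of $Y(\pi)^b$ at good points. For large $K$, (5) allows us to apply Lemma 2. The resulting pulse satisfies $|M_z^q-(-1)^b|\le2\eta$ at all good points and all frequencies.

The good points with $b=1$ have $\mu_n$-measure at least $1-3\eta$. Those with $b=0$ have $\mu$-measure at least $1-9\eta$. The two integrals are therefore at most $-1+8\eta$ and at least $1-20\eta$, respectively. ∎

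**Remark 2.** Mollification increases neither amplitude nor energy, and it changes $M^q$ arbitrarily little. All three examples can thus be taken smooth, as the controls in [1] are required to be.

## IV. Convergence

We now show that no pulse is more sensitive to its amplitude, in order of magnitude, than those of Section III.

### A. Theoretical Preliminaries

In the frame $M=Z(\omega t)N$, equation (1) becomes $\dot N=\epsilon\,h_\omega(t)\times N$. Here $h_\omega(t)$ is the transverse vector with complex coordinate $q(t)e^{-i\omega t}$. For a time interval $I$, let $R_I$ be the propagator of this equation over $I$, and put
$$\Gamma_I=\int_Ih_\omega\,dt,\qquad E_I=\int_I|q|^2dt .$$
Plancherel's theorem gives
$$\int_{\mathbb R}|\Gamma_I|^2d\omega=2\pi E_I.\tag{7}$$

The propagator obeys a similar bound however strong the pulse is. This is a variant of the Zakharov-Shabat trace formula, which is familiar in pulse design [17]. We include the short proof.

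**Lemma 3 (Sum Rule).** For every real $\epsilon$, $\ \int_{\mathbb R}\|R_I-\mathrm{Id}\|^2d\omega\le2\pi\epsilon^2E_I$.

*Proof.* Lift the evolution to $SU(2)$. The first column $(a,b)$ of the lift starts at $(1,0)$ and satisfies
$$\dot a=-\tfrac{i\epsilon}2\,\bar qe^{i\omega t}b,\qquad\dot b=-\tfrac{i\epsilon}2\,qe^{-i\omega t}a .$$
At the end of $I$, $\mathrm{Re}\,a$ is the cosine of half the rotation angle. Hence
$$\|R_I-\mathrm{Id}\|^2=4\big(1-(\mathrm{Re}\,a)^2\big)\le8(1-\mathrm{Re}\,a).$$

Iterating the equations gives
$$a(\omega)=1+\sum_{j\ge1}\Big(-\frac{\epsilon^2}4\Big)^j\int_{s_1<t_1<\dots<s_j<t_j}\ \prod_{l=1}^j\bar q(t_l)q(s_l)e^{i\omega(t_l-s_l)}\,ds\,dt ,$$
with all times in $I$. Thus $a$ is entire and bounded in the upper half-plane. At $\omega=iy$ with $y>0$, drop the ordering between different pairs $(s_l,t_l)$. Young's inequality then bounds the $j$th term by $(\epsilon^2E_I/4y)^j$. By the Poisson formula, as $y\to\infty$,
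$$\frac1\pi\int_{\mathbb R}\frac{y^2}{\omega^2+y^2}\big(1-\mathrm{Re}\,a(\omega)\big)d\omega=y\big(1-\mathrm{Re}\,a(iy)\big)\le\frac{\epsilon^2E_I}4+O(1/y).$$
The integrand is nonnegative, and monotone convergence completes the proof. ∎

**Lemma 4 (Sampling Error).** Let $f\in C^1[1-\delta,1+\delta]$, with $|f|\le1$ and $V=\int|f'|\,d\epsilon$. Then
$$\Big|\int f\,d(\mu_n-\mu)\Big|\le\frac{CV}n,\qquad\int|f-\mathcal I_nf|^2d\mu\le\frac{CV}n .$$

*Proof.* The first bound follows from (2) on integrating by parts.

For the second, extend $f$ continuously by constants, and let $g(\epsilon)$ be its mean over $[\epsilon-1/n,\epsilon+1/n]$. Then $|f-g|\le2$, and $|f-g|(\epsilon)$ is at most the variation of $f$ on that interval. Fubini's theorem and (2) give
$$\int|f-g|^2\,d(\mu+\mu_n)\le CV/n .$$
Also $|g'|\le n$ and $\int|g'|\le V$, so $\int|g'|^2\le nV$. Now write
$$f-\mathcal I_nf=(f-g)+(g-\mathcal I_ng)+\mathcal I_n(g-f)$$
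and apply the two interpolation estimates of Appendix B. ∎

### B. Sensitivity to the Amplitude

The next proof uses the dyadic decomposition of Rademacher and Menshov. Lemma 3 lets us apply it to the propagator itself, so no series expansion has to be summed.

**Proposition 4 (Sensitivity).** Let $BT\ge1$. Every pulse on $[0,T]$ of energy at most $E$, whatever its amplitude, satisfies for all $\epsilon>0$
$$\big\langle|\partial_\epsilon M^q(\cdot,\epsilon)|\big\rangle\le\sqrt{\frac{\pi E}B}+\frac{\epsilon E}{2B}\Big(1+\pi\lceil\log_2BT\rceil\Big).\tag{8}$$

*Proof.* For $I=[t_0,t_1]$, Duhamel's formula gives
$$(\partial_\epsilon R_I)w=R_I(V_I\times w),\qquad V_I=\int_IR_{[t_0,t]}^{-1}h_\omega(t)\,dt .$$
In particular, $|\partial_\epsilon M^q|\le|V_{[0,T]}|$. Put $\Delta_I=V_I-\Gamma_I$. If $I'$ and $I''$ are the first and second halves of $I$, then $V_I=V_{I'}+R_{I'}^{-1}V_{I''}$. Rotations preserve length, so
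$$|\Delta_I|\le|\Delta_{I'}|+|\Delta_{I''}|+\|R_{I'}-\mathrm{Id}\|\,|\Gamma_{I''}| .\tag{9}$$
By the Cauchy-Schwarz inequality, (7) and Lemma 3, the last term has band mean at most
$$\pi\epsilon\sqrt{E_{I'}E_{I''}}\le\pi\epsilon E_I/2.$$

Starting from $[0,T]$, apply (9) through $\lceil\log_2T\rceil$ generations of halving. The energies in each generation sum to at most $E$, so each generation contributes at most $\pi\epsilon E/2$.

The final intervals have length at most $1$. On each of them, $\|R_{[t_0,t]}-\mathrm{Id}\|\le\epsilon\int_{t_0}^t|q|$ gives
$$|\Delta_I|\le\frac\epsilon2\Big(\int_I|q|\Big)^2\le\frac{\epsilon E_I}2 .$$
Together they contribute at most $\epsilon E/2$. Finally, $\langle|\Gamma_{[0,T]}|\rangle\le\sqrt{\pi E}$ by (7). Adding these bounds gives (8). ∎

## V. Main Result

**Theorem 1 (Sampling Law).** Fix $0<\delta<1$ and $A/B>0$. For every $\eta\in(0,1)$ there is $K$ such that the following hold whenever $K\le E/B\le(BT)^{1/4}$. All pulses range over $\mathcal U(E,T)$.

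**(a) Reconstruction.** For $1\le n\le(BT)^{1/5}$,
$$c\min\Big\{1,\frac\Lambda n\Big\}\le\sup_q\inf_{\Psi\in\mathcal S_n}\|M^q-\Psi\|_D^2\le\sup_q\|M^q-\mathcal I_nM^q\|_D^2\le C\min\Big\{1,\frac\Lambda n\Big\}.$$

**(b) Certification.** Every pulse satisfies
$$\max_\epsilon\mathrm{err}_q(\epsilon)\le\max_{0\le j\le n}\mathrm{err}_q(\epsilon_j)+C\Lambda/n.$$
Conversely, for any set of at most $\Lambda/K$ amplitudes, some pulse has $\mathrm{err}_q\le\eta$ on that set and $\max_\epsilon\mathrm{err}_q\ge2-\eta$.

**(c) Consistency.** Every pulse satisfies $|J(q)-J_n(q)|\le C\Lambda/n$. Conversely, if $n\ge K$, $(\log n)^K\le E/B$ and $n(\log n)^K\le\Lambda$, then some pulse has
$$J_n(q)\le-1+\eta,\qquad J(q)\ge1-\eta .$$

The three upper bounds require only $E\ge B$, $BT\ge2$ and $n\ge1$.

*Proof.* We treat the upper bounds together and the lower bounds in turn.

*(i) Upper bounds.* For $E\ge1$ and $T\ge2$, the right side of (8) is at most $C\Lambda$ on the amplitude interval. Apply Lemma 4 to each component of $M^q(\omega,\cdot)$ and average over $\omega$. This gives the bounds $C\Lambda/n$ in (a) and (c). The squared error in (a) is also at most $4$, because $\|\mathcal I_nM^q\|_D\le1$ by Appendix B.

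For (b), the function $\mathrm{err}_q$ has Lipschitz constant at most $C\Lambda$. By (2), every amplitude lies within $C/n$ of a node.

*(ii) Lower bound in (a).* For $n\le c_1\Lambda$ this is Proposition 1. For larger $n$ we spend all of the energy on the narrower band $[-B',B']$, where $B'=c_1\Lambda/(2n)<1$, and impose the amplitude bound $AB'$. Since $T\ge K^4$ is large,
$$E\le\frac E{B'}=\frac{2n}{c_1\log T}\le n\le T^{1/5}.$$
Hence $B'\ge1/n$ and $B'T\ge T^{4/5}$. It follows that
$$C_1\le E/B'\le(B'T)^{1/4},\qquad(E/B')\log(B'T)\ge n/c_1 .$$
Proposition 1 therefore applies to this band. Its contribution to $\|M^q-\Psi\|_D^2$ is at least $c_1^2B'=c_1^3\Lambda/(2n)$.

*(iii) Lower bounds in (b) and (c).* Given at most $\Lambda/K$ amplitudes, some $\epsilon_*$ lies at distance at least $\delta K/(2\Lambda)$ from all of them. For large $K$, Proposition 2 gives the pulse required in (b). The converse in (c) is Proposition 3, averaged over $\omega$. ∎

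**Remark 3 (Optimal Control).** The zero pulse has cost $1$ in Problems 1 and 2. Any pulse within $\eta$ of optimal for either problem thus has energy at most $3B/\lambda$. By (c), for $BT\ge2$, a pulse within $\eta$ of optimal for Problem 2 is within
$$\eta+C(1+\lambda^{-1})\frac{\log(BT)}n$$
of optimal for Problem 1.

In the other direction, assume (5) and take $\lambda=\eta B/E$. The pulse of Proposition 3 is within $2\eta$ of optimal for Problem 2, and its true cost is at least $1-\eta$. Yet the optimal value of Problem 1 is at most $-1+2\eta$, by Lemma 2 with $W=Z(0)$. This example concerns near-minimizers, and we do not claim that exact minimizers fail.

**Remark 4 (Fixed Energy).** A weaker form of the converse in (c) holds at $E=B$. There is $K'$ such that
$$\sup_q|J(q)-J_n(q)|\ge(\log n)^{-K'}\qquad\text{for }K'\le n\le\tfrac12\log(BT).$$

To see this, take $B=E=1$. Apply Proposition 3, with $\eta=1/4$, to the band $B'=(\log n)^{-K}$ and the amplitude bound $AB'$. Its hypotheses hold because $B'T\ge e^n$ for large $n$. The function $e(\omega)=\int M_z^q\,d(\mu-\mu_n)$ is then at least $3/2$ on $[-B',B']$.

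Since $1-M^q_z\le\frac12\|R_{[0,T]}-\mathrm{Id}\|^2$, Lemma 3 gives $\int_{\mathbb R}|e|\le C$. So some integer $1\le j\le C/B'$ has $\int_{2j-B'}^{2j+B'}|e|\le B'$. With $G(s)=\int_s^{s+2}e$, telescoping yields
$$\sum_{i=0}^{j-1}\big[G(2i-B')-G(2i+B')\big]\ge2B'.$$
Hence $|G(s)|\ge cB'^2$ for some $s$. Shifting the carrier frequency of the pulse moves $[s,s+2]$ onto the band, and then $J-J_n=G(s)/2$.

## VI. Conclusion

When $E/B$ lies between a large constant and $(BT)^{1/4}$, a broadband pulse can resolve the rf amplitude to order $1/\Lambda$ and no finer. At a fixed, sufficiently large energy, selecting an amplitude window of width $h$ across the whole band therefore takes a time exponential in $1/h$. The same limit fixes the number of amplitude nodes in the multidimensional pseudospectral method. For reconstruction and certification, the LGL nodes used in [1] are optimal up to a constant factor in the stated ranges. The worst-case reconstruction error, however, decays only algebraically for $n\le(BT)^{1/5}$.

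The examples have large constants and neglect relaxation, so they are not proposed as laboratory pulses. We have not determined whether the powers of $\log n$ in Theorem 1(c) can be removed. We also leave open whether random nodes can estimate the cost with far fewer than $\Lambda$ samples.

## Appendix A: The Adiabatic Sweep

**Lemma 5.** Let $\kappa\ge C$ and $0<r\le\kappa^{-3}$, and let $p$ be affine with $|p|\le1/2$ on $[-2,2]$. Uniformly on $D$, the propagator of (3) is $Y(\pi)Z(\Phi_{p,r})+O(\kappa^{-1}\log\kappa)$, with $\Phi_{p,r}$ as in (4).

*Proof.* Put $s=rt$, and let primes denote $d/ds$. Set
$$\sigma=\sqrt{\kappa r}\le1/\kappa,\qquad d=\omega-s,\qquad a=\epsilon\sigma\sqrt{1+p(s)} .$$
Write $(d,a)=g(\cos\theta,\sin\theta)$ with $g>0$ and $0<\theta<\pi$. Then $a\asymp\sigma$, $a',a''=O(\sigma)$, and $g,g'=O(1)$. Moreover, $\int_{-2}^2g^{-j}ds=O(\sigma^{1-j})$ for $j=4,5$.

*(i) Reduction to a phase.* Let $\chi=rt^2/2-2/r$, and define $|\nu|<\pi/2$ by
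$$\tan\nu=\frac{\dot\theta}g=\frac{r(a+a'd)}{g^3}.$$
The substitution $M=Z(\chi)Y(\theta)X(\nu)N$ turns (1) into
$$\dot N=\Big[\sqrt{g^2+\dot\theta^2}\,\Omega_z-\dot\nu\,\Omega_x\Big]N .$$
We have $\theta'=O(\sigma/g^2)$ and $\nu'=O(r\sigma/g^4)$. Therefore each of
$$\sup|\nu|,\qquad\int|\dot\nu|\,dt,\qquad\int\frac{\dot\theta^2}g\,dt$$
is $O(r/\sigma^2)=O(1/\kappa)$.

At both endpoints $\chi=0$. Initially $\theta=O(\sigma)$, and finally $\theta=\pi+O(\sigma)$. By Duhamel's formula, the propagator is
$$Y(\pi)\,Z\Big(\frac1r\int_{-2}^2g\,ds\Big)+O(1/\kappa).$$

*(ii) Evaluation of the phase.* Put $\beta=\epsilon^2\kappa r$. Completing the square gives $g^2=(s-s_0)^2+w^2$, where
$$s_0=\omega-\beta p'/2,\qquad w^2=\beta(1+p(\omega))-\beta^2p'^2/4 .$$
For $\ell\asymp1$,
$$\int_0^\ell\sqrt{y^2+w^2}\,dy=\frac{\ell^2}2+\frac{w^2}4+\frac{w^2}2\log\frac{2\ell}w+O(w^4).$$
Adding the cases $\ell=2\pm s_0$, we find
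$$\int_{-2}^2g\,ds=4+\omega^2-\beta p'\omega+\frac{\beta(1+p(\omega))}2\Big[1+\log\frac{4(4-\omega^2)}{\beta(1+p(\omega))}\Big]+O\Big(\beta^2\log\frac1\beta\Big).$$
Division by $r$ gives (4). The remainder is $O\big(\kappa^2r\log\frac1{\kappa r}\big)=O(\kappa^{-1}\log\kappa)$, because $\kappa r\le\kappa^{-2}$. ∎

## Appendix B: Cited Results

**Selberg's polynomials** [18, Ch. 1]. The indicator of an arc of $\mathbb R/2\pi\mathbb Z$ has a trigonometric majorant and minorant of degree at most $n$ whose integrals differ by $4\pi/(n+1)$. For a symmetric arc they may be taken even.

**LGL interpolation** [19, §§5.3–5.4]. For continuous $f$, $\|\mathcal I_nf\|_{L^2(\mu)}\le\|f\|_{L^2(\mu_n)}$. For $g\in H^1$, $\|g-\mathcal I_ng\|_{L^2(\mu)}\le Cn^{-1}\|g'\|_{L^2(\mu)}$.

**Bernstein's theorem.** Suppose that a function is analytic and bounded by $1$ inside the ellipse with foci $\pm1$ whose semiaxes sum to $\varrho>1$. Then on $[-1,1]$ it is within $2\varrho^{-m}/(\varrho-1)$ of a polynomial of degree $m$.

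**Darboux's formula** [20, Thm. 8.21.8]. The interior LGL nodes of $[-1,1]$ are the zeros of the Jacobi polynomial $P^{(1,1)}_{n-1}$. Uniformly on compact subsets of $(0,\pi)$,
$$P_{n-1}^{(1,1)}(\cos\vartheta)=\frac{\cos\big((n+\frac12)\vartheta-\frac{3\pi}4\big)}{\sqrt{\pi n}\,\big(\frac12\sin\vartheta\big)^{3/2}}+O(n^{-3/2}).$$

**Arithmetic circuits** [16]. The product of $k$ integers of $k$ bits is computed by Boolean circuits of fan-in two and depth $O(\log k)$. The same depth suffices for sums of $k^{O(1)}$ integers of $k^{O(1)}$ bits, and for comparisons of such integers.

**Barrington's theorem** [14]. Let $b$ be computed by a Boolean circuit of fan-in two and depth $d$, and let $g\in A_5$. Then there are $\ell=2^{O(d)}$, indices $j_i$, and elements $g_i(0),g_i(1)\in A_5$ such that $\prod_{i=1}^\ell g_i(y_{j_i})=g^{b(y)}$ for every input $y$.
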